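# Exact constants for pointwise adaptive estimation on anisotropic Hölder spaces: the fully adaptive case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on $[0,1]^d$ is observed in Gaussian white noise and is estimated at an interior point under a power loss. It belongs to an anisotropic Hölder ball with unknown smoothness vector $\beta\le b$ and unknown radius $L\le l^*$, where $b$ and $l^*$ are given. We prove that, among the estimators which lose no power of the noise level on any of these balls, there is one whose asymptotic risk is the smallest, constant included, at every $\beta\neq b$. The constant is a maximum over the proper subsets of the coordinates. It is given by extremal problems for all $\beta$, and in closed form when all $\beta_i\le1$. For $d\ge2$, the constant suggested by the one-dimensional theory can be too small, by a factor arbitrarily close to 2. The balls are defined by Hölder seminorms. When no $\beta_i$ is an integer, the constant is unchanged if bounds on the lower derivatives and compact support are also imposed.

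## 1 Introduction

### 1.1 Model

We observe
$$X_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in[0,1]^d,$$
where $W$ is a Gaussian white noise, and we estimate $f(t)$ at a fixed $t\in(0,1)^d$. The signal belongs to a ball $H(\beta,L)$, defined in Section 2.1, of functions with smoothness $\beta_i$ in the $i$th variable. The parameters satisfy
$$\beta\in\mathcal B=\prod_{i=1}^d(0,b_i],\qquad 0<L\le l^*.$$
The dimension $d$ and the positive numbers $b_i$, $l^*$ are arbitrary and fixed. Limits are taken as $\varepsilon\to0$, and $\lambda=\ln(1/\varepsilon)$.

### 1.2 Quality of estimation. Minimax approach

Fix $q>0$ and define the maximal risk
$$R_\varepsilon(\tilde f;\beta,L)=\sup_{f\in H(\beta,L)}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.$$
When $(\beta,L)$ is known, its smallest possible value is of order $\varepsilon^{r(\beta)}$, where
$$r(\beta)=\frac{2}{2+\sigma(\beta)},\qquad \sigma(\beta)=\sum_{i=1}^d\frac1{\beta_i}.$$
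We write $r$ and $\sigma$ when the argument is $\beta$.

### 1.3 Adaptive point of view

When $\beta$ is unknown, this order cannot be attained on all the balls at once (Lepski [12], Brown and Low [2]). Klutchnikoff [11] showed that the adaptive rate on the anisotropic scale is
$$\varphi_\varepsilon(\beta)=(\varepsilon^2\lambda)^{r(\beta)/2},\qquad\beta\ne b,$$
and introduced a criterion of optimality suited to a vector parameter. His procedure builds on that of Kerkyacharian, Lepski and Picard [9]. Later work treats more general families of kernels [7] and other models [4, 14]. These results hold up to constant factors.

Exact adaptive constants were found by Lepski and Spokoiny [13] for Hölder smoothness at most 2 in dimension one, and by Tsybakov [15] for Sobolev classes. Klemelä and Tsybakov [10] treated multivariate scales with a scalar smoothness parameter. In these works the hardest problem is to distinguish the zero function from a bump that solves an optimal recovery problem. Applied to our scale, this principle predicts the risk $C^{\rm LS}(\beta,L)\varphi_\varepsilon(\beta)$, where
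$$C^{\rm LS}(\beta,L)=L^{1-r}A(\beta)\,\big\{2q\,[r(b)-r(\beta)]\big\}^{r/2}\tag{1}$$
and $A(\beta)$ is the optimal recovery constant of Section 2.3.

For anisotropic Hölder balls, Bertin [1] found the exact minimax constant in sup-norm when the exponents are known and at most 1. To our knowledge, the pointwise adaptive constant has not been determined in the literature.

### 1.4 Our results

We determine this constant for every $d$ and every $\beta\neq b$. It is not given by (1) in general.

For a proper subset $S$ of $[d]=\{1,\dots,d\}$, possibly empty, define $\beta^S$ by
$$\beta^S_i=\beta_i\quad(i\in S),\qquad \beta^S_i=b_i\quad(i\notin S).$$
The exact constant is
$$C^*(\beta,L)=L^{1-r}\max_{S\subsetneq[d]}A_S(\beta)\,\big\{2q\,[r(\beta^S)-r(\beta)]\big\}^{r/2}.\tag{2}$$
Here $A_S(\beta)$ is the value of an optimal recovery problem in which the bump sits on a background that may be rough in the variables of $S$. Put $\sigma_S=\sum_{i\in S}1/\beta_i$. When all $\beta_i\le1$, formula (2) becomes
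$$C^*(\beta,L)^{2+\sigma}=\frac{q\,L^\sigma\,\Gamma(3+\sigma)}{2^{d}\prod_i\Gamma(1+1/\beta_i)}\ \max_{S\subsetneq[d]}\,2^{\sigma_S}\,[r(\beta^S)-r(\beta)].\tag{3}$$

The mechanism can be seen with $d=2$, $\beta_1,\beta_2\le1$, $\beta_2<b_2$ and coordinates centred at $t$. The function $g(x)=L|x_1|^{\beta_1}$ belongs to a ball with a faster rate than $H(\beta,L)$, so an adaptive estimator must be very accurate at $g$. The function
$$f(x)=\max\{g(x),\ \rho-L|x_1|^{\beta_1}-L|x_2|^{\beta_2}\}$$
belongs to $H(\beta,L)$. Since $f$ falls where $g$ rises, the squared norm of $f-g$ is $2^{1/\beta_1}$ times smaller than that of the usual bump of height $\rho$. On the other hand, less accuracy is required at $g$ than at zero. The maximum in (2) weighs these two effects.

We prove the following.

- One estimator attains (2) at every $\beta\ne b$ and every $L\le l^*$. It can be chosen to be also asymptotically minimax on any one ball $H(b,L_0)$ (Theorem 1).
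- An estimator that improves on (2) at a single point loses a power of $\varepsilon$ on one of the balls $H(\beta^S,L)$ (Theorem 2).
- More generally, one may prescribe slower exponents on part of the scale, subject to monotonicity and semicontinuity. The same two theorems give the exact constants that then become attainable.
- For every $\beta$ and every nonempty proper subset $S$, one has $A(\beta)<A_S(\beta)<2A(\beta)$ (Theorem 3). Thus the effect is not limited to low smoothness.

## 2 Basic definitions

### 2.1 Anisotropic Hölder spaces

Write $\beta_i=m_i+\alpha_i$, with $m_i=m_i(\beta)$ an integer and $0<\alpha_i\le1$. Let $\Delta_{i,z}f(x)=f(x+ze_i)-f(x)$.

**Definition 1.** Let $D$ be a box or $\mathbf R^d$. The ball $H(\beta,L;D)$ consists of the continuous functions on $D$ that have $m_i$ derivatives in $x_i$ and satisfy
$$|\Delta_{i,z}\partial_i^{m_i}f(x)|\le L|z|^{\alpha_i}\qquad(i\in[d];\ x,\,x+ze_i\in D).$$
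We put $H(\beta,L)=H(\beta,L;[0,1]^d)$.

Let $H^\circ(\beta,L)$ be the set of $f\in H(\beta,L;\mathbf R^d)$ that have compact support in $(0,1)^d$ and satisfy $\sum_{l\le m_i}\|\partial_i^lf\|_\infty\le L$ for every $i$. The balls used in [11] lie between $H^\circ$ and $H$.

We call $\beta$ *non-integer* if none of its coordinates is an integer.

### 2.2 Definition of the optimality

**Definition 2.** A *profile* is an upper semicontinuous function $a$ on $\mathcal B$, nondecreasing in each coordinate, with $0\le a\le r$. An estimator $\tilde f$ *achieves* $a$ if, for every $(\beta,L)$,
$$R_\varepsilon(\tilde f;\beta,L)\le\varepsilon^{a(\beta)+o(1)}.$$
It is *near-minimax* if it achieves the profile $r$.

Every estimator that is minimax up to logarithmic factors is near-minimax. We will find a near-minimax estimator that is asymptotically at least as good as every other one at each point with $\beta\neq b$. No comparison between sets of parameters is then needed.

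### 2.3 Extremal problems

The classical optimal recovery constant is
$$A(\beta)=\sup\{F(0):F\in H(\beta,1;\mathbf R^d),\ \|F\|_2\le1\}.$$
It is positive, and it is finite by (7) below.

**Definition 3.** Let $S\subsetneq[d]$. An *$S$-pair* consists of $F,V\in H(\beta,1;\mathbf R^d)$ such that $F-V\in\mathbf L^2(\mathbf R^d)$ and $V$ is a polynomial in each variable $x_j$, $j\notin S$. We set
$$A_S(\beta)=\sup\{F(0)-V(0):(F,V)\text{ is an }S\text{-pair},\ \|F-V\|_2\le1\}.$$

The degree of $V$ in $x_j$, $j\notin S$, is automatically at most $\beta_j$. The $S$-pairs form a convex set that increases with $S$. Taking $V=0$ shows that $A_S\ge A$.

The dilation $F\mapsto\rho F(\rho^{-1/\beta_1}x_1,\dots,\rho^{-1/\beta_d}x_d)$ preserves the Hölder conditions and multiplies $\mathbf L^2$ norms by $\rho^{1/r}$. This is the renormalization of Donoho and Low [6]. It gives
$$|F(0)|\le A(\beta)L^{1-r}\|F\|_2^r,\qquad |F(0)-V(0)|\le A_S(\beta)\|F-V\|_2^r,\tag{4}$$
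for $F\in H(\beta,L;\mathbf R^d)$ and for $S$-pairs respectively.

## 3 Our goal

Given a profile $a$, define
$$C_a(\beta,L)=L^{1-r}\max_{S\subsetneq[d]}A_S(\beta)\big\{2q\,[a(\beta^S)-r(\beta)]_+\big\}^{r/2}.$$
We want to show that $C_a(\beta,L)\varphi_\varepsilon(\beta)$ is the smallest asymptotic risk among the estimators that achieve $a$, simultaneously at all points such that
$$a(\beta)=r(\beta)<a(b).\tag{5}$$
The main case is $a=r$. Then $C_a=C^*$, and (5) means $\beta\ne b$.

## 4 Adaptive procedure

Fix a profile $a$. Below, $\varepsilon$ is small enough and $C$ denotes constants that do not depend on $\varepsilon$.

### 4.1 Collection of spaces

Let $n=\lceil\lambda^2\rceil$. Cut each $(0,b_i]$ at the multiples of $1/n$ into intervals open on the left and closed on the right. Discard those whose left endpoint is an integer. A *cell* is a product of remaining intervals. Every fixed $\beta\in\mathcal B$ lies in a cell for small $\varepsilon$.

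An index $j$ consists of a cell, with lower corner $\beta^{(j)}$ and upper corner $\beta^{(j)+}$, and a radius $L_j\in\{l^*/n,2l^*/n,\dots,l^*\}$. There are $O(\lambda^{2d+2})$ indices. Put
$$H_j=H(\beta^{(j)},L_j),\qquad a_j=\min\{a(\beta^{(j)+}),\,r(\beta^{(j)})\}.$$

Suppose that $\beta$ is in the cell of $j$ and $L\le L_j$. Then $m_i(\beta)=m_i(\beta^{(j)})$, and increments in the cube have length at most 1. Hence $H(\beta,L)\subset H_j$. Since $0\le\partial r/\partial\beta_i\le2$, we also have
$$a_j\ge a(\beta)-2d/n,\qquad 0\le r(\beta)-r(\beta^{(j)})\le2d/n.\tag{6}$$
Note that $\varepsilon^{-2d/n}\to1$.

### 4.2 Kernels

For two balls $H,H'$, the between-class modulus of Cai and Low [3] is
$$\omega(H,H';\delta)=\sup\{|f(t)-g(t)|:f\in H,\ g\in H',\ \|f-g\|_2\le\delta\}.$$
For any two indices, equal or not, set
$$\tau_{jk}=\sqrt{2q\lambda\,(a_j-a_k)_+}+\lambda^{1/4},\qquad \delta_{jk}=\varepsilon(\tau_{jk}+\tau_{kj}),\qquad \omega_{jk}=\omega(H_j,H_k;\delta_{jk}).$$
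The maximal bias of a kernel $K\in\mathbf L^2([0,1]^d)$ on $H_j$ is
$$B_j(K)=\sup_{f\in H_j}|\langle K,f\rangle-f(t)|.$$
By Lemma 2 below, we can choose $K_{jk}=K_{kj}$ such that
$$B_j(K_{jk})+B_k(K_{jk})+\delta_{jk}\|K_{jk}\|_2\le\omega_{jk}.$$

### 4.3 Procedure

Define
$$\hat f_{jk}=\int K_{jk}\,dX_\varepsilon,\qquad e_{jk}=B_j(K_{jk})+\varepsilon\tau_{jk}\|K_{jk}\|_2,\qquad \psi_j=\max_{k:\,a_k\ge a_j}\omega_{jk}.$$
The discrepancy between the data and the statement "$f\in H_j$ and $f(t)=y$" is
$$D_j(y)=\max_k\big(|\hat f_{jk}-y|-e_{jk}\big)_+.$$
It is minimized at the midpoint $\hat y_j$ of $\max_k(\hat f_{jk}-e_{jk})$ and $\min_k(\hat f_{jk}+e_{jk})$. Let $\hat\jmath$ minimize
$$\lambda D_j(\hat y_j)+\psi_j,$$
with ties broken in a fixed order, and put $\hat y=\hat y_{\hat\jmath}$.

Finally, let $f^0$ be any estimator, called the pilot. Our estimator $f^*$ is the point of the interval
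$$[\hat y-\lambda\varepsilon^{a(b)},\ \hat y+\lambda\varepsilon^{a(b)}]$$
nearest to $f^0$.

### 4.4 Comments

The kernel $K_{jk}$ takes the place of the auxiliary kernels used in [9, 11] to compare two bandwidths. Linear estimators attached to pairs of convex classes were used by Cai and Low [3] and by Juditsky and Nemirovski [8], following Donoho [5].

Two features of the rule preserve the constant. The large threshold in a pair is charged only to the class with the larger $a_j$. Also, the weight $\lambda$ prevents the choice of a smoother class unless its discrepancy is negligible.

The pilot is used only to obtain the best behaviour at $\beta=b$.

### 4.5 Upper bound

**Theorem 1.** *Let $a$ be a profile and $f^0$ any pilot.*

1. *The estimator $f^*$ achieves $a$.*
2. *For every $\beta$ satisfying (5) and every $L\le l^*$,*
$$\limsup_{\varepsilon\to0}\frac{R_\varepsilon(f^*;\beta,L)}{C_a(\beta,L)\,\varphi_\varepsilon(\beta)}\le1.$$
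*If $a=r$, this holds uniformly on compact sets of parameters $(\beta,L)$ with $\beta\ne b$ non-integer and $0<L\le l^*$.*
3. *If $a=r$, then $R_\varepsilon(f^*;b,L)\le(1+o(1))R_\varepsilon(f^0;b,L)$ for every $L\le l^*$.*

In particular, a pilot that is asymptotically minimax on $H(b,L_0)$ passes this property on to $f^*$.

## 5 Optimality of the constant

### 5.1 Result

**Theorem 2.** *Fix $(\beta,L)$, $S\subsetneq[d]$ and $\gamma>0$. Let $\tilde f$ be any estimator such that, along some sequence $\varepsilon\to0$,*
$$R_\varepsilon(\tilde f;\beta^S,L)\le\varepsilon^{r(\beta)+\gamma+o(1)}.$$
*Then, along this sequence,*
$$\liminf\frac{R_\varepsilon(\tilde f;\beta,L)}{\varphi_\varepsilon(\beta)}\ge L^{1-r}A_S(\beta)(2q\gamma)^{r/2}.$$
*If $\beta$ is non-integer, the same holds with both risks taken over the balls $H^\circ$.*

Taking $\gamma=a(\beta^S)-r(\beta)$ for a maximizing $S$ gives our main conclusion.

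**Corollary.** *Let $\tilde f$ achieve the profile $a$. For every $\beta$ satisfying (5) and every $L\le l^*$,*
$$\lim_{\varepsilon\to0}\frac{R_\varepsilon(f^*;\beta,L)}{\varphi_\varepsilon(\beta)}=C_a(\beta,L)\le\liminf_{\varepsilon\to0}\frac{R_\varepsilon(\tilde f;\beta,L)}{\varphi_\varepsilon(\beta)}.$$
*For non-integer $\beta$, this remains true for any scale of balls lying between $H^\circ$ and $H$, in particular for that of [11].*

### 5.2 Value of the constant

**Theorem 3.** *Let $\beta\in\mathcal B$ and $S\subsetneq[d]$.*

1. *One has $A\le A_S\le2^{1-r}A$. If $\beta$ is non-integer, then $A_S\le2^{\sigma_Sr/2}A$, and in particular $A_\emptyset=A$.*
2. *If all $\beta_i\le1$, then $A=J^{-r/2}$ and $A_S=(2^{\sigma_S}/J)^{r/2}$, where*
$$J=\int_{\mathbf R^d}\Big(1-\sum_i|x_i|^{\beta_i}\Big)_+^2dx=\frac{2^{d+1}\prod_i\Gamma(1+1/\beta_i)}{\Gamma(3+\sigma)}.$$
3. *If $S\ne\emptyset$, then $A_S>A$.*

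Part 2 turns (2) into (3).

### 5.3 Comments

**Improvements cost a power of $\varepsilon$.** Suppose that, along some sequence, $R_\varepsilon(\tilde f;\beta,L)/\varphi_\varepsilon(\beta)$ tends to a limit smaller than $C^*(\beta,L)$. Let $S$ attain the maximum in (2). Theorem 2, applied to subsequences, gives $c>0$ such that $R_\varepsilon(\tilde f;\beta^S,L)\ge\varepsilon^{r(\beta^S)-c}$ eventually along that sequence.

**Failure of (1).** Let $d\ge2$. If $\beta\ne b$ and $\beta_i=b_i$ for some $i$, then $\beta^{\{i\}}=b$. Theorem 3 therefore gives $C^*>C^{\rm LS}$, however large the smoothness.

Theorem 3 also shows that $C^*/C^{\rm LS}<2$ for all $\beta\neq b$. Fix $\beta_j<\min(b_j,1)$ for $j\ge2$ and let $\beta_1\to0$. Then $r(\beta^{\{1\}})-r(\beta)$ is of order $\beta_1^2$, and (3) shows that $C^*/C^{\rm LS}\to2$. Thus, for every $b$, formula (1) fails on a nonempty open set, and the supremum of the ratio is exactly 2.

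**The price of unknown anisotropy.** Suppose all the $b_i$ are equal, and consider the profile
$$a(\beta)=r(\beta_{\min},\dots,\beta_{\min}),\qquad \beta_{\min}=\min_i\beta_i.$$
It requires the minimax exponent on the isotropic balls only. At an isotropic non-integer $\beta\ne b$, only $S=\emptyset$ contributes, and $C_a=C^{\rm LS}$. So (1) is correct for isotropic adaptation. The ratio $C^*/C^{\rm LS}$ measures what is lost on an isotropic ball by adapting to anisotropy as well.

In terms of the sample size $\varepsilon^{-2}$, the loss is the factor $(C^*/C^{\rm LS})^{2/r}$. For $b=(1,\dots,1)$ and $\beta=(\frac12,\dots,\frac12)$, the maximum in (3) is attained at $|S|=d-1$, and this factor equals
$$4^{d-1}\,\frac{d+2}{d(2d+1)}.$$
It is $1.6$ for $d=2$ and about $15\,000$ for $d=10$.

## 6 Proof of Theorem 1

### 6.1 Introduction

We first show that the risk of $\hat y$ on $H_j$ is at most $\psi_j$, up to negligible terms. We then bound $\psi_j$ by rescaling a pair of functions that nearly attains $\omega_{jk}$.

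The difficulty is that a ball with a faster rate may be much rougher than $H_j$ in some directions. Its elements need not have a limit at the scale of $H_j$. Lemma 4 shows that this extra roughness cannot be used by a function that is close in $\mathbf L^2$ to $H_j$.

### 6.2 Lemmas

Let $\mathcal K$ be a product of smooth univariate kernels supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\max_ib_i\rceil$. Let $\mathcal K_h$ be its rescaling to the bandwidth $h=(h_1,\dots,h_d)$. For $f\in H(\beta,L;D)$, wherever the convolution is defined,
$$|\mathcal K_h*f-f|\le CL\sum_ih_i^{\beta_i}.\tag{7}$$
This follows by smoothing one variable at a time and using Taylor's formula. The constant is uniform over $\mathcal B$. Moreover, $\mathcal K_h*f$ satisfies the Hölder conditions with radius $\|\mathcal K\|_1L$.

We also use the usual interpolation inequality. On a segment of length $h$ parallel to $e_i$,
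$$\sup|\partial_i^lf|\le C\big(h^{-l}\sup|f|+Lh^{\beta_i-l}\big),\qquad l\le m_i.\tag{8}$$

The following lemmas are proved in the appendices.

**Lemma 1.** *Uniformly in $\beta,\beta'\in\mathcal B$, $L,L'\le l^*$ and $0<\delta\le1$,*
$$\omega(H(\beta,L),H(\beta',L');\delta)\le C\delta^{\min\{r(\beta),r(\beta')\}}.$$

**Lemma 2.** *For all $j,k$ and $\delta>0$ there is a kernel $K$ with*
$$B_j(K)+B_k(K)+\delta\|K\|_2\le\omega(H_j,H_k;\delta).$$

In the next two lemmas, $\beta^\nu\to\beta$ in $\mathcal B$ as $\nu\to\infty$, and $m_i(\beta^\nu)=m_i(\beta)$ for all $i$.

**Lemma 3.** *Let $F_\nu\in H(\beta^\nu,M;D_\nu)$, where every compact set is contained in the box $D_\nu$ for large $\nu$. There are polynomials $P_\nu$, of degree at most $m_i$ in each $x_i$, such that a subsequence of $F_\nu-P_\nu$ converges locally uniformly to an element of $H(\beta,M;\mathbf R^d)$. If $(F_\nu)$ is bounded in $\mathbf L^2([0,1]^d)$, one can take $P_\nu=0$.*

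**Lemma 4.** *Let $L_\nu\to L>0$, $L'_\nu\le l^*$, $\delta_\nu\to0$ and $\tilde\beta^\nu\to\tilde\beta$ in $\mathcal B$, with $r(\tilde\beta)>r(\beta)$. Put $S=\{i:\tilde\beta_i\le\beta_i\}$. Then $S\ne[d]$ and*
$$\limsup_{\nu\to\infty}\ \delta_\nu^{-r(\beta^\nu)}\,\omega\big(H(\beta^\nu,L_\nu),H(\tilde\beta^\nu,L'_\nu);\delta_\nu\big)\le L^{1-r}A_S(\beta).$$

**Lemma 5.** *Let $\beta$ be non-integer. In the definition of $A_S(\beta)$, one may require that $F$, $V$ and each of their derivatives be bounded, and that $V$ depend only on $(x_i)_{i\in S}$. Moreover, $A_S$ is lower semicontinuous at $\beta$.*

### 6.3 Proof

**Control of the selection.** Let $f\in H_j$, and write $D=D_j(f(t))$ and $\hat D=D_{\hat\jmath}(\hat y)$. By construction,
$$e_{jk}+e_{kj}\le\omega_{jk}\le\max(\psi_j,\psi_k).$$
Comparing both $\hat y$ and $f(t)$ with $\hat f_{j\hat\jmath}=\hat f_{\hat\jmath j}$ gives
$$|\hat y-f(t)|\le\hat D+D+\max(\psi_j,\psi_{\hat\jmath}).$$
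The definition of $\hat\jmath$ gives $\lambda\hat D+\psi_{\hat\jmath}\le\lambda D+\psi_j$. Hence $\hat D\le D+\psi_j/\lambda$ and $\psi_{\hat\jmath}\le\psi_j+\lambda D$. Therefore
$$|\hat y-f(t)|\le(1+1/\lambda)\psi_j+(\lambda+2)D.\tag{9}$$

**Control of $D$.** There are standard normal variables $\xi_{jk}$ such that
$$D\le\max_k\ \varepsilon\|K_{jk}\|_2\,(|\xi_{jk}|-\tau_{jk})_+.$$
We have $\varepsilon\le\delta_{jk}\le C\varepsilon\sqrt\lambda$. Lemmas 1 and 2 thus give
$$\varepsilon\|K_{jk}\|_2\le\omega_{jk}\le C\sqrt\lambda\,\varepsilon^{\min(a_j,a_k)}.\tag{10}$$
On the other hand,
$$\mathbf E(|\xi_{jk}|-\tau_{jk})_+^q\le Ce^{-\tau_{jk}^2/2}\le C\varepsilon^{q(a_j-a_k)_+}e^{-\sqrt\lambda/2}.$$
Since $\min(a_j,a_k)+(a_j-a_k)_+=a_j$, summing over $k$ yields
$$\mathbf E_f[(\lambda+2)D]^q\le C\lambda^{2d+2+3q/2}e^{-\sqrt\lambda/2}\,\varepsilon^{qa_j}=o(\varepsilon^{qa_j}),\tag{11}$$
uniformly in $j$ and $f\in H_j$.

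**Proof of part 1.** By (10), $\psi_j\le C\sqrt\lambda\,\varepsilon^{a_j}$. Also $|f^*-\hat y|\le\lambda\varepsilon^{a(b)}\le\lambda\varepsilon^{a(\beta)}$. Together with (6), (9) and (11), this gives $R_\varepsilon(f^*;\beta,L)\le C\lambda\varepsilon^{a(\beta)}$.

**Proof of part 3.** Let $f\in H(b,L)$, and choose $j$ with $b$ in its cell and $L_j=l^*$. Then $(1+1/\lambda)\psi_j\le\lambda\varepsilon^{r(b)}$. By (9), the distance from $f(t)$ to the interval defining $f^*$ is at most $(\lambda+2)D$. Projection on an interval is 1-Lipschitz, so
$$|f^*-f(t)|\le|f^0-f(t)|+(\lambda+2)D.$$
By (11), the last term is $o(\varepsilon^{r(b)})$ in $\mathbf L^q$. The minimax lower bound gives $R_\varepsilon(f^0;b,L)\ge c\varepsilon^{r(b)}$, and the claim follows.

**Proof of part 2.** Let $(\beta^\varepsilon,L^\varepsilon)\to(\beta,L)$, where $\beta$ satisfies (5). We treat two situations together: either this sequence is constant, or $a=r$ and $\beta$ is non-integer. In both, $\beta^\varepsilon$ lies in a cell for small $\varepsilon$.

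Let $j$ consist of this cell and the smallest grid radius $L_j\ge L^\varepsilon$. Then $\beta^{(j)}\to\beta$ with the same integers $m_i$, and $L_j\to L$. By (6),
$$r(\beta^\varepsilon)-2d/n\le a_j\le r(\beta^{(j)})\le r(\beta^\varepsilon).\tag{12}$$
Both $\varepsilon^{a_j}$ and $\lambda\varepsilon^{a(b)}$ are $o(\varphi_\varepsilon(\beta^\varepsilon))$. In view of (9) and (11), it suffices to prove
$$\limsup\ \psi_j/\varphi_\varepsilon(\beta^\varepsilon)\le C_a(\beta,L).\tag{13}$$

Write $\psi_j=\omega_{jk}$ with $a_k\ge a_j$. Passing to a subsequence, assume that $a_k-a_j\to\gamma\ge0$ and that $\beta^{(k)}$ converges to some $\tilde\beta$ in the closure of $\mathcal B$. Then
$$\delta_{jk}^2/(\varepsilon^2\lambda)\to2q\gamma.$$

*Case $\gamma=0$.* Lemma 1 and (12) give $\psi_j\le C\delta_{jk}^{a_j}=o(\varphi_\varepsilon(\beta^\varepsilon))$.

*Case $\gamma>0$.* We have $r(\beta^{(k)})\ge a_k\to r(\beta)+\gamma$. Hence $\tilde\beta$ has positive coordinates and $r(\tilde\beta)>r(\beta)$. With $S=\{i:\tilde\beta_i\le\beta_i\}$, Lemma 4 and (12) give
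$$\limsup\ \psi_j/\varphi_\varepsilon(\beta^\varepsilon)\le L^{1-r}A_S(\beta)(2q\gamma)^{r/2}.$$
Now $\tilde\beta\le\beta^S$ coordinatewise. By monotonicity and upper semicontinuity of $a$,
$$a(\beta^S)\ge a(\tilde\beta)\ge\limsup a(\beta^{(k)+})\ge r(\beta)+\gamma.$$
This proves (13).

Constant sequences give the pointwise statement. For the uniform statement, any sequence in the compact set has a convergent subsequence. Along it we have (13), and Lemma 5 gives $0<C^*(\beta,L)\le\liminf C^*(\beta^\varepsilon,L^\varepsilon)$. ∎

## 7 Proof of Theorem 2

We use the constrained two-point argument of [12, 2], with both hypotheses built from an $S$-pair.

**The two signals.** Fix $0<\gamma'<\gamma$ and an $S$-pair with $\|F-V\|_2\le1$ and $u=F(0)-V(0)>0$. Put
$$\delta=\varepsilon\sqrt{2q\gamma'\lambda},\qquad\rho=L^{1-r}\delta^r,\qquad h_i=(\rho/L)^{1/\beta_i},$$
so that $\rho^2\prod_ih_i=\delta^2$. With coordinatewise division, define on the cube
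$$f(x)=\rho F\Big(\frac{x-t}h\Big),\qquad g(x)=\rho V\Big(\frac{x-t}h\Big).$$
Both functions belong to $H(\beta,L)$. They satisfy $\|f-g\|_2\le\delta$ and $f(t)-g(t)=u\rho$.

We also have $g\in H(\beta^S,L)$. Indeed, the only directions to check are those $j\notin S$ with $\beta_j<b_j$. In such a direction $g$ is a polynomial of degree at most $\beta_j<b_j$, so its seminorm of order $b_j$ is zero.

**Testing.** Fix $0<\eta<1$ and let $E=\{|\tilde f-g(t)|>\eta u\rho\}$. The hypothesis and Markov's inequality give $\mathbf P_g(E)\le\varepsilon^{q\gamma+o(1)}$. The upper normal quantile of this level is $(1+o(1))\sqrt{2q\gamma\lambda}$. By the Neyman–Pearson lemma,
$$\mathbf P_f(E)\le\mathbf P\Big(\mathcal N(0,1)>(1+o(1))\sqrt{2q\gamma\lambda}-\sqrt{2q\gamma'\lambda}\Big)\to0.$$
Outside $E$ we have $|\tilde f-f(t)|\ge(1-\eta)u\rho$. Therefore
$$\liminf R_\varepsilon(\tilde f;\beta,L)/\varphi_\varepsilon(\beta)\ge(1-\eta)\,u\,L^{1-r}(2q\gamma')^{r/2}.$$
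Letting $\eta\to0$, $\gamma'\to\gamma$ and $u\to A_S(\beta)$ proves the first assertion.

**The balls $H^\circ$.** We record a consequence of Leibniz's formula, which is used again in Section 8. Let $\theta$ be smooth. On the segment $[x,x+ze_i]$, suppose that

- $|\partial_i^l\phi|\le M$ and $|\partial_i^l\theta|\le\Theta_0$ for $0\le l\le m_i$;
- $|\partial_i^l\theta|\le\Theta_1$ for $1\le l\le m_i+1$.

Then
$$\big|\Delta_{i,z}\partial_i^{m_i}(\theta\phi)(x)-\theta(x)\Delta_{i,z}\partial_i^{m_i}\phi(x)\big|\le CM\min(\Theta_1|z|,\Theta_0)\le CM\Theta_1^{\alpha_i}\Theta_0^{1-\alpha_i}|z|^{\alpha_i}.\tag{14}$$

Let $\beta$ be non-integer, and choose $(F,V)$ as in Lemma 5. Define $f$ and $g$ on $\mathbf R^d$ as above. Their derivatives of order $l\le m_i$ in $x_i$ are $O(h_i^{\beta_i-l})=o(1)$.

Let $\chi$ be smooth with compact support in $(0,1)^d$, and $0\le\chi\le1=\chi(t)$. By (14), the functions $(1-\eta)\chi f$ and $(1-\eta)\chi g$ belong to $H^\circ(\beta,L)$ for small $\varepsilon$. For $j\notin S$, the function $g$ does not depend on $x_j$, so every derivative of $\chi g$ in $x_j$ is $O(\rho)$. Hence $(1-\eta)\chi g\in H^\circ(\beta^S,L)$.

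The testing argument applies to these two signals, with $u$ replaced by $(1-\eta)u$. ∎

## 8 Proof of Theorem 3

**Part 1.** For an $S$-pair, $U=F-V$ belongs to $H(\beta,2;\mathbf R^d)$. Thus (4) gives $A_S\le2^{1-r}A$.

For a pair as in Lemma 5, $U$ has Hölder constant at most 2 in the directions of $S$ and at most 1 in the others. Replacing $x_i$ by $2^{-1/\beta_i}x_i$ for $i\in S$ gives an element of $H(\beta,1;\mathbf R^d)$ with squared norm $2^{\sigma_S}\|U\|_2^2$. The second bound follows from (4).

**Part 2.** Consider an $S$-pair and $j\notin S$. If $\beta_j<1$, then $V$ does not depend on $x_j$, and we put $c_j=0$. If $\beta_j=1$, then $V$ is affine in $x_j$ with slope $c_j\in[-1,1]$. This slope is constant: apply the Hölder conditions in the other variables and let $x_j\to\infty$. Consequently $U=F-V$ satisfies
$$U(x)\ge U(0)-2\sum_{i\in S}|x_i|^{\beta_i}-\sum_{j\notin S}\big(|x_j|^{\beta_j}+c_jx_j\big).$$
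Suppose $U(0)>0$. Integrating the square of the positive part over each orthant gives
$$\|U\|_2^2\ge U(0)^{2+\sigma}\,2^{-\sigma_S}J\prod_{j\notin S}(1-c_j^2)^{-1}\ge U(0)^{2+\sigma}\,2^{-\sigma_S}J.$$
Equality holds for the $S$-pairs
$$V(x)=\sum_{i\in S}|x_i|^{\beta_i},\qquad F(x)=\max\Big\{V(x),\ u-\sum_{i=1}^d|x_i|^{\beta_i}\Big\},\qquad u>0.$$
This gives $A_S$. For $S=\emptyset$ the extremal $V$ is zero, which gives $A$. The corresponding bump is the one that appears in [1]. The value of $J$ is a Dirichlet integral.

**Part 3.** By monotonicity in $S$, we may take $S=\{1\}$ and $d\ge2$. By Lemma 3 and Fatou's lemma, the supremum $A$ is attained at some $F_0$. By (4), $\|F_0\|_2=1$.

*Step 1: $F_0$ is integrable.* For each $h$, the function $\mathcal K_h*F_0$ vanishes at infinity, being a convolution of two $\mathbf L^2$ functions. By (7) and (8), all the derivatives $\partial_i^lF_0$, $l\le m_i$, are bounded and vanish at infinity.

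Let $w(x)=(1+|x|^2)^d$ and $\theta=(w^{-1}+R^{-1})^{-1}$, where $R\ge1$. Uniformly in $R$, each derivative of $\theta$ is bounded by a multiple of $\theta$. For $0<\eta\le1/R$, put $F_\eta=(1-\eta\theta)F_0$. We claim that
$$F_\eta\in H(\beta,1+C\eta;\mathbf R^d),\tag{15}$$
with $C$ independent of $R$ and $\eta$.

The derivatives $\partial_i^{m_i}F_\eta$ are uniformly bounded. The Hölder conditions therefore hold with constant 1 for $|z|\ge z_0$, where $z_0$ is fixed. For $|z|\le z_0$, the first inequality in (14) gives
$$|\Delta_{i,z}\partial_i^{m_i}F_\eta(x)|\le\big[1-\eta\theta(x)+C\eta\theta(x)M(x)\big]|z|^{\alpha_i},$$
where $M(x)$ is the supremum of $|\partial_i^lF_0|$, $l\le m_i$, within distance $z_0$ of $x$. Outside a fixed ball, $CM(x)\le1$. Inside that ball, $\theta\le w$ and $M$ are bounded. This proves (15).

By (4) and (15),
$$1-\eta\theta(0)\le(1+C\eta)^{1-r}\|(1-\eta\theta)F_0\|_2^r.$$
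Differentiating at $\eta=0$ yields $r\int\theta F_0^2\le C+1$. Letting $R\to\infty$ gives $\int wF_0^2<\infty$. Since $1/w$ is integrable, $F_0\in\mathbf L^1$ by the Cauchy–Schwarz inequality.

*Step 2: a background improves $F_0$.* Suppose that $A_S=A$. For continuous $U$ that is bounded or square integrable, put
$$\Lambda(U)=U(0)-rA\int F_0U.$$
Let $U=F-V$ come from an $S$-pair. By convexity, so does $F_0+\eta(U-F_0)$ for $0\le\eta\le1$. Applying (4) to it and differentiating at $\eta=0$ gives
$$\Lambda(U)\le\Lambda(F_0).\tag{16}$$

By Step 1, there is $s>0$ such that $rA\int_{|x_1|\le s}|F_0|<1$. Let $v$ be smooth and supported in $[-s,s]$, with $0\le v\le1=v(0)$. Put $V(x)=-cv(x_1)$, with $c>0$ so small that $V\in H(\beta,1;\mathbf R^d)$. Then $\Lambda(V)<0$.

Let $\chi_R(x)=\chi(x_2/R,\dots,x_d/R)$, where $\chi$ is smooth with compact support and $0\le\chi\le1=\chi(0)$. By (14),
$$F^R=\chi_RF_0+(1-\chi_R)V\in H(\beta,1+\eta_R;\mathbf R^d),$$
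where $0\le\eta_R\to0$ as $R\to\infty$. Thus $(F^R,V)/(1+\eta_R)$ is an $S$-pair, with difference $U_R=\chi_R(F_0-V)/(1+\eta_R)$. By dominated convergence,
$$\Lambda(U_R)\to\Lambda(F_0)-\Lambda(V)>\Lambda(F_0).$$
This contradicts (16). ∎

## A Proof of Lemma 1

Let $2c_0$ be the distance from $t$ to the boundary of the cube. Put $h_i=c_0\delta^{r(\beta)/\beta_i}$, and let $T$ be convolution with $\mathcal K_h$. By (7) and the Cauchy–Schwarz inequality, on $t+[-c_0,c_0]^d$,
$$|f-Tf|\le C\delta^{r(\beta)}\quad(f\in H(\beta,L)),\qquad|Tu|\le C\delta^{r(\beta)}\quad(\|u\|_2\le\delta).\tag{17}$$
Define $T'$ in the same way from $\beta'$. For $u=f-g$ as in the definition of $\omega$, we have at the point $t$
$$u=(T+T'-TT')u+(I-T')(I-T)f-(I-T)(I-T')g.$$
Both operators are bounded in sup-norm by $\|\mathcal K\|_1$. Applying (17) to each term proves the lemma. ∎

## B Proof of Lemma 2

This is the duality argument underlying [5, 3]. For $v\in\mathbf L^2([0,1]^d)$, let
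$$\Omega(v)=\sup\{f(t)-g(t):f\in H_j,\ g\in H_k,\ \|f-g-v\|_2\le\delta\}.$$
The function $\Omega$ is concave. It is nonnegative for $\|v\|_2\le\delta$, and it is at most $\omega(H_j,H_k;\delta+\|v\|_2)$. This bound is finite, by Lemma 1 and the concavity of the modulus. Hence $\Omega$ is continuous at 0 and has a supergradient $K$ there.

For $u=f-g$, take $v=u-\delta K/\|K\|_2$, or $v=u$ if $K=0$. We obtain
$$u(t)\le\Omega(v)\le\Omega(0)+\langle K,u\rangle-\delta\|K\|_2.$$
Take the supremum over $f$ and $g$ separately. Both balls are symmetric, so the lemma follows. ∎

## C Proof of Lemma 3

Let $\Pi_i$ be Lagrange interpolation in $x_i$ at the nodes $0,\dots,m_i$, and put $P_\nu=\Pi_1\cdots\Pi_dF_\nu$. By Taylor's formula, $(I-\Pi_i)F_\nu$ is bounded on each compact set, uniformly for large $\nu$. So is
$$F_\nu-P_\nu=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)F_\nu.$$
Subtracting $P_\nu$ does not change the Hölder seminorms. By (8) and the Hölder conditions, the sequence is locally equicontinuous. The Arzelà–Ascoli theorem gives a convergent subsequence. Applied on each coordinate line to the derivatives, it shows that the limit belongs to $H(\beta,M;\mathbf R^d)$.

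If $(F_\nu)$ is bounded in $\mathbf L^2([0,1]^d)$, then $(P_\nu)$ is bounded in a finite-dimensional space and has a convergent subsequence. The last assertion follows. ∎

## D Proof of Lemma 4

Since $r$ is increasing in each coordinate, $S\ne[d]$. Take $f_\nu\in H(\beta^\nu,L_\nu)$ and $g_\nu\in H(\tilde\beta^\nu,L'_\nu)$ with $\|f_\nu-g_\nu\|_2\le\delta_\nu$. Put
$$\rho_\nu=L_\nu^{1-r(\beta^\nu)}\delta_\nu^{r(\beta^\nu)},\qquad h_{\nu,i}=(\rho_\nu/L_\nu)^{1/\beta_i^\nu},$$
and define
$$F_\nu(x)=f_\nu(t+h_\nu x)/\rho_\nu,\qquad G_\nu(x)=g_\nu(t+h_\nu x)/\rho_\nu.$$
Their domains exhaust $\mathbf R^d$. The function $F_\nu$ has smoothness $\beta^\nu$ and radius 1, and $\|F_\nu-G_\nu\|_2\le1$. It suffices to show that every subsequence has a further subsequence along which $|F_\nu(0)-G_\nu(0)|$ tends to a limit not exceeding $A_S(\beta)$.

**Step 1: the rough directions of $g_\nu$ do not matter.** Let $T'$ be the operator of Appendix A for $(\tilde\beta^\nu,\delta_\nu)$. By (17), on a fixed neighbourhood of $t$,
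$$|g_\nu-T'f_\nu|\le|g_\nu-T'g_\nu|+|T'(g_\nu-f_\nu)|\le C\delta_\nu^{r(\tilde\beta^\nu)}=o(\rho_\nu).$$
Let $\tilde G_\nu$ be the rescaled version of $T'f_\nu$. Then $G_\nu-\tilde G_\nu\to0$ locally uniformly. Moreover, $\tilde G_\nu$ has smoothness $\beta^\nu$ and radius $\|\mathcal K\|_1$, because it is a convolution of $F_\nu$.

**Step 2: passage to the limit.** The sequence $F_\nu-\tilde G_\nu$ has bounded Hölder radius and is locally bounded in $\mathbf L^2$. Apply Lemma 3 to it, without polynomials, and then to $F_\nu$. Along a subsequence, locally uniformly,
$$F_\nu-P_\nu\to F\in H(\beta,1;\mathbf R^d),\qquad G_\nu-P_\nu\to V,$$
where $V$ is continuous. Fatou's lemma gives $\|F-V\|_2\le1$.

Let $j\notin S$. The seminorm of $G_\nu$ of order $\tilde\beta_j^\nu$ in $x_j$ is at most
$$(L'_\nu/L_\nu)\,h_{\nu,j}^{\tilde\beta_j^\nu-\beta_j^\nu}\to0.$$
With $p=\lceil b_j\rceil$, it follows that $\Delta_{j,z}^pG_\nu\to0$ for each $z$. Also $\Delta_{j,z}^pP_\nu=0$. Hence $\Delta^p_{j,z}V=0$, and $V$ is a polynomial of degree less than $p$ in $x_j$.

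**Step 3: $V$ has radius 1.** Let $\zeta$ be a smooth probability density with compact support. Fix $i\in[d]$, $z\in\mathbf R$ and $j\notin S$, and write
$$\Delta_{i,z}\partial_i^{m_i}(\zeta*V)=\Delta_{i,z}\partial_i^{m_i}(\zeta*F)-(\Delta_{i,z}\partial_i^{m_i}\zeta)*(F-V).$$
The first term on the right is bounded by $|z|^{\alpha_i}$. The second is a convolution of two $\mathbf L^2$ functions, so it vanishes at infinity. The left side is thus a bounded polynomial in $x_j$, and does not depend on $x_j$. Letting $x_j\to\infty$ shows that it is bounded by $|z|^{\alpha_i}$.

Therefore $\zeta*V\in H(\beta,1;\mathbf R^d)$. Letting $\zeta$ concentrate at 0 and using Lemma 3 gives $V\in H(\beta,1;\mathbf R^d)$. So $(F,V)$ is an $S$-pair, and
$$|F_\nu(0)-G_\nu(0)|\to|F(0)-V(0)|\le A_S(\beta).\qquad∎$$

## E Proof of Lemma 5

For $\rho>0$, let $h_i=\rho^{1/\beta_i}$ and $Q_\rho F=F-\mathcal K_h*F$. Let $F\in H(\beta,1;\mathbf R^d)$. By (7) and (8),
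$$\|Q_\rho F\|_\infty\le C\rho,\qquad\|\partial_i^{m_i}Q_\rho F\|_\infty\le Ch_i^{\alpha_i}.$$
Since $\partial_i\mathcal K$ has integral zero in $x_i$, we also have
$$\|\partial_i^{m_i+1}(\mathcal K_h*F)\|_\infty\le Ch_i^{\alpha_i-1}.$$
These bounds give
$$\big|\Delta_{i,z}\partial_i^{m_i}Q_\rho F-\mathbf 1_{\{|z|\le h_i\}}\Delta_{i,z}\partial_i^{m_i}F\big|\le C|z|^{\alpha_i}\min\Big\{\Big(\frac{h_i}{|z|}\Big)^{\alpha_i},\Big(\frac{|z|}{h_i}\Big)^{1-\alpha_i}\Big\}.$$
As $0<\alpha_i<1$, the sum of the last minimum over $\rho=2^k$, $k\in\mathbf Z$, is bounded uniformly in $z$. Hence the operator
$$\bar Q_N=\frac1N\sum_{k=N+1}^{2N}Q_{2^k}$$
maps $H(\beta,1;\mathbf R^d)$ to bounded elements of $H(\beta,1+C/N;\mathbf R^d)$.

Let $(F,V)$ be an $S$-pair and $U=F-V$. For $j\notin S$, the function $\bar Q_NV$ is a bounded polynomial in $x_j$, so it does not depend on $x_j$. As $\rho\to\infty$, the convolution $\mathcal K_h*U$ tends to zero in $\mathbf L^2$ by Plancherel's theorem, and uniformly by the Cauchy–Schwarz inequality. Thus $\bar Q_NU\to U$ in $\mathbf L^2$ and at the origin.

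Divide $(\bar Q_NF,\bar Q_NV)$ by a factor tending to 1 so as to restore the constraints. Then convolve with a smooth probability density concentrated near 0. This preserves the constraints, makes every derivative bounded, and changes the values at 0 arbitrarily little. The first assertion follows.

For a pair obtained in this way, $|\Delta_{i,z}\partial_i^{m_i}F|$ and $|\Delta_{i,z}\partial_i^{m_i}V|$ are at most $\min(|z|^{\alpha_i},C|z|,C)$. Hence both functions belong to $H(\beta',1+o(1);\mathbf R^d)$ as $\beta'\to\beta$. This gives $\liminf_{\beta'\to\beta}A_S(\beta')\ge A_S(\beta)$. ∎
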